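# Hard Constraints in Reductions from Learning to Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chornomaz, Moran and Waknine proved that reducing a class of VC dimension $n$ to stochastic convex optimization (SCO) takes at least $n-1$ dimensions, for any error below $1/2$. They assume either that the losses are finite or that the reduction is exact. We ask what happens without both assumptions, so that an example may impose a hard constraint, as it does in hard SVM.

The bound then fails exponentially. The class of all functions on $n$ points has a reduction in dimension $O(\log n)$, and this is optimal up to a factor $\log\log n$. The cause is that hard constraints make adaptivity essentially free: an adaptive sequence of convex problems of total dimension $d$ can be replaced by one convex problem of dimension $6d$. With finite losses, the same replacement can cost $2^{\Omega(d)}$.

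We also show that every finite class is learned without error by a linear program with as many variables as its Littlestone dimension. At any fixed accuracy, the number of parameters equals the VC dimension up to a factor logarithmic in the size of the domain. Such a factor is unavoidable: an explicit class of constant VC dimension on $n$ points needs $(\log n)^{1/2-o(1)}$ parameters, even with hard constraints.

## 1 Introduction

Complexity theory distinguishes between reductions that call a solver once and reductions that call it repeatedly, choosing each instance after seeing the earlier solutions. Learning uses both kinds. A support vector machine solves one convex problem, whereas boosting and statistical query algorithms solve a sequence of them.

Chornomaz, Moran and Waknine [CMW25] formalized the first kind and measured its cost by the dimension of the convex problem. Their measure relaxes sign-rank, which has a long history in learning theory [BES02, For02, AMY16]. Using the Borsuk–Ulam theorem, they bounded it from below by the VC dimension and the dual VC dimension. Later work developed their approximate sign-rank [BHKR26] and topological bounds on sign-rank [FHV26]. A parallel literature studies the dimension of consistent convex surrogates [RA16, FFW21, FK21].

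The topological argument depends on minimizers moving continuously with the input distribution. This fails when a loss can be infinite, because an example of arbitrarily small probability can then move the minimizer far. For such losses, [CMW25] recover their bound when the reduction is exact, meaning that every realizable input has optimal value zero. The remaining case contains ordinary linear programs with one group of constraints per example. To our knowledge it has not been studied. We show that it behaves very differently, and that in it the two kinds of reduction have the same power.

**Organization.** Section 2 states the results and Section 3 outlines the proofs. Section 4 gives examples, and Section 5 collects tools and a normal form. Sections 6–8 contain the proofs.

## 2 Main results

Throughout, $X$ is finite, $Z=X\times\{\pm1\}$ is the set of examples, and $C\subseteq\{\pm1\}^X$. A set of examples is *realizable* if some concept is consistent with it. A distribution is realizable if its support is. We write $L^{01}_D(h)$ for the error of a hypothesis $h\in\{\pm1\}^X$.

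### 2.1 Reductions with hard constraints

A *task in $\mathbb R^d$* consists of a convex set $W\subseteq\mathbb R^d$ and convex losses $\ell_z:W\to[0,\infty]$, $z\in Z$. Put $L_D=\sum_{z\in\operatorname{supp}D}D(z)\ell_z$. A point $w$ is *$\alpha$-optimal* for $D$ if $L_D(w)\le\inf_WL_D+\alpha$. We require the infimum to be finite for every realizable $D$.

> **Definition 1 (Reductions [CMW25]).** An $(\alpha,\beta)$-reduction for $C$ is a task together with a map $r_{\rm out}:W\to\{\pm1\}^X$ such that $L^{01}_D(r_{\rm out}(w))\le\beta$ whenever $D$ is realizable and $w$ is $\alpha$-optimal for $D$.

We have absorbed the input map of [CMW25] into the indexing of the losses. Let $\mathsf{SCO}^\infty_\beta(C)$ be the least dimension of an $(\alpha,\beta)$-reduction with $\alpha>0$, and let
$$\mathsf{SCO}^\infty(C)=\min_{\beta<1/2}\mathsf{SCO}^\infty_\beta(C).$$
Let $\mathsf{SCO}(C)$ be the same minimum over tasks with finite losses. Theorem 1 of [CMW25] states that
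$$\mathsf{SCO}(C)\ge\max\{\mathsf{VC}(C),\ \mathsf{VC}^\star(C)-1\},\tag{1}$$
where $\mathsf{VC}^\star$ is the dual VC dimension. Their Theorem 2 gives the same bound, up to an additive one, for exact reductions with infinite losses.

### 2.2 Adaptivity

> **Definition 2 (Adaptive reductions).** An adaptive $\beta$-reduction of total dimension $d_1+\dots+d_T$ is a deterministic procedure with $T$ rounds. In round $i$ it uses the earlier answers to choose a task in $\mathbb R^{d_i}$ and a tolerance $\alpha>0$, and it receives an arbitrary $\alpha$-optimal point for $D$. For every realizable $D$ it must finally output a hypothesis of error at most $\beta$.

Our main theorem says that one round is enough.

> **Theorem 1 (Hard constraints simulate adaptivity).** If $C$ has an adaptive $\beta$-reduction of total dimension $d$, then $\mathsf{SCO}^\infty_\beta(C)\le6d$.

The bound does not depend on $|X|$ or on the tolerances. The procedure may also depend discontinuously on its answers. In particular, a deterministic learner that makes $T$ statistical queries becomes a single convex problem in dimension $6T$, and reductions can be boosted (Examples 4 and 5).

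### 2.3 The number of parameters and the VC dimension

Applying Theorem 1 to a binary search breaks (1). A logarithmic version of the bound survives.

> **Theorem 2 (The VC bound becomes logarithmic).**
>
> (i) Every class on $n$ points satisfies $\mathsf{SCO}^\infty_\beta(C)\le6\lceil\log_2n\rceil+12$ for $\beta=\frac12-\frac1{8n}$.
>
> (ii) Every class of VC dimension $n\ge3$ satisfies $\mathsf{SCO}^\infty(C)=\Omega(\log n/\log\log n)$.

Thus the class $\{\pm1\}^n$ needs $n$ parameters with finite losses and $(\log n)^{1-o(1)}$ with hard constraints. The binary search itself uses only finite losses. So without hard constraints, the overhead in Theorem 1 would have to be exponential.

The advantage over guessing in (i) shrinks with $n$. The next theorem shows that this is necessary. It also shows that the dual half of (1) fails even at error zero. We write $\mathsf{Ldim}$ for the Littlestone dimension.

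> **Theorem 3 (Fixed accuracy).**
>
> (i) $\mathsf{SCO}^\infty_0(C)\le\mathsf{Ldim}(C)$. The task is a linear program: all losses equal one linear function, each on its own polytope, and are infinite elsewhere.
>
> (ii) If $\mathsf{VC}(C)=n\ge2$ and $0<\gamma\le\frac12$, then $\mathsf{SCO}^\infty_{1/2-\gamma}(C)=\Omega(\gamma^2n/\log n)$.

Recall that $\mathsf{Ldim}(C)\le\log_2|C|\le\mathsf{VC}(C)\log_2(|X|+1)$. Hence, for fixed $\beta<1/2$, the quantities $\mathsf{SCO}^\infty_\beta$ and $\mathsf{VC}$ agree up to a factor $O(\log|X|)$. Our last result shows that a power of $\log|X|$ is needed.

> **Theorem 4 (Bounded VC dimension is not enough).** For infinitely many $n$ there is an explicit class on $n$ points with $\mathsf{VC}(C)<80$ and
> $$\mathsf{SCO}^\infty(C)=\Omega\Big(\sqrt{\log n/\log\log n}\Big).$$

Since $\mathsf{SCO}\ge\mathsf{SCO}^\infty$, this also gives a negative answer to the question in [CMW25] of whether $\mathsf{SCO}$ is bounded by a function of $\mathsf{VC}$. Classes of bounded VC dimension with large sign-rank [BES02, AMY16] or large approximate sign-rank [BHKR26] were already known. Those results concern half-spaces and do not bound $\mathsf{SCO}^\infty$.

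**What remains open.** We do not know whether the factor $\log\log n$ in Theorem 2 can be removed. For bounded VC dimension, the worst-case exponent of $\log n$ lies between $1/2$ and $1$, and we do not determine it. Finally, like (1), our results concern dimension only. Our reductions are improper and use a very small $\alpha$, and we claim nothing about their running time.

## 3 Proof overview

Theorem 1 has two ingredients. First, if a convex problem depends *continuously* on the solution of an earlier one, the two can be merged. One adds a large quadratic in the earlier variables and gives the later problem a tiny weight. This convexification is standard, and a similar Schur complement computation for two-stage losses appears in [FK21].

The second ingredient is a way of rounding a real answer to a grid. For a fixed support $S$, the rounded value must change somewhere, and at that place the next task is ambiguous. We let the place depend on $S$. A construction in the style of a Gray code deforms the constant function $0$ into the constant function $1$ through decision lists. Each step changes the value only on sets $S$ that are consistent with one known hypothesis. Hard constraints can evaluate decision lists, so either the rounding is unambiguous or it reveals a hypothesis with no error.

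The lower bounds start from the fact that distributions with the same mean gradient at a minimizer share that minimizer, as in [RA16, FFW21]. For Theorems 2(ii) and 4, we look for a point at which the gradients can be balanced robustly. This step is related to majority equilibria [Gre79] and tangent depth [Miz02]. The hard constraints of the target concept may cut this point off. If so, we commit to those constraints and repeat on a pseudorandom part of the domain. Helly's theorem shows that the point cannot be cut off $d+1$ times.

Tancer [Tan10] previously played the expansion of a finite geometry against intersections of convex sets. Our quantitative version combines a Forster-type argument [For02] with a variant of the reweighting in [CLM+15]. Theorem 3(ii) is proved separately, by comparing volumes.

## 4 Examples

**Example 3 (Two shattered points on a line).** Let $C=\{\pm1\}^{\{1,2\}}$ and $W=[-2,2]$. Let $\ell_{1,y}(w)$ be $0$ if $yw\ge1$ and $\infty$ otherwise, and let $\ell_{2,y}(w)=2-yw$. Round $w$ to the nearest of $-2,-1,1,2$, and output $(-,-),(-,+),(+,-),(+,+)$ respectively. The first label is correct whenever it matters. If the second is wrong, then $w$ is at distance at least $1/2$ from the optimum, so the second point has mass at most $2\alpha$. This $(\alpha,2\alpha)$-reduction already violates (1).

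**Example 4 (Statistical queries).** For $\varphi:Z\to[-1,1]$, take $\ell_z(w)=(w-\varphi(z))^2$. A $\tau^2$-optimal point is within $\tau$ of $\mathbb E_D\varphi$. So a statistical query [Kea98] is a task in dimension one.

**Example 5 (Boosting).** To run a reduction on $D$ reweighted by positive numbers $\rho_z$, use the losses $\rho_z\ell_z$ and the tolerance $\alpha\min_z\rho_z$. Boosting with a fixed step size [FS97] is therefore an adaptive reduction. For $\varepsilon<1/2$, Theorem 1 gives
$$\mathsf{SCO}^\infty_\varepsilon(C)=O\big(\gamma^{-2}\log(1/\varepsilon)\big)\cdot\mathsf{SCO}^\infty_{1/2-\gamma}(C).$$

**Example 6 (Projections).** The $n$ coordinate functions on $\{\pm1\}^n$ have dual VC dimension $n$. They witness the exponential gap of [CMW25]: finite or exact reductions need dimension $n-1$. By Theorem 3(i), a linear program in $\lfloor\log_2n\rfloor$ variables suffices.

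## 5 Preliminaries

We use the theorems of Helly and Carathéodory [Mat02] and Kakutani's fixed point theorem. We also use two further facts. Every class has a deterministic online learner that makes at most $\mathsf{Ldim}(C)$ mistakes [Lit88]. A finite concave function on a polytope is lower semicontinuous [GKR68].

An *$\eta$-minimizer* of a function is a point whose value is within $\eta$ of the infimum. Given sets $K_z$ and functions $f_z$, we write $K_S=\bigcap_{z\in S}K_z$ and $f_D=\sum_zD(z)f_z$.

**Lemma 7 (Normal form).** *For every task and every $\alpha>0$ there are polytopes $K_z\subseteq W$ and smooth strongly convex functions $f_z:\mathbb R^d\to\mathbb R$ with the following property. If $D$ is realizable with support $S$, then $K_S\neq\emptyset$, and every $\frac\alpha4$-minimizer of $f_D$ on $K_S$ is $\alpha$-optimal for $D$.*

*Proof.* For realizable $S$, let $W_S$ be the nonempty set on which all $\ell_z$, $z\in S$, are finite. On the closed simplex of distributions over $S$, the function $D\mapsto\inf_{W_S}L_D$ is concave and upper semicontinuous, hence continuous. By compactness, some finite $P_S\subseteq W_S$ contains an $\frac\alpha4$-minimizer for every $D$ in this simplex.

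Let $P_z$ consist of the points of $\bigcup_SP_S$ at which $\ell_z$ is finite, and put $K_z=\operatorname{conv}P_z$. Let $\ell'_z$ be the lower convex envelope of $\ell_z|_{P_z}$. Then $\ell'_z\ge\ell_z$ on $K_z$, with equality on $P_z$, and $\ell_z'$ is a maximum of finitely many affine functions. Smoothing it and adding a small quadratic gives $f_z$ with $|f_z-\ell'_z|\le\alpha/4$ on $K_z$.

If $w$ is an $\frac\alpha4$-minimizer of $f_D$ on $K_S$, then $L_D(w)\le L_D(p)+\frac{3\alpha}4$ for every $p\in P_S$. The claim follows. ∎

**Corollary 8.** *Take the normal form of an $(\alpha,\beta)$-reduction. Suppose that $S$ is realizable, $\operatorname{supp}D\subseteq S$, and $w$ minimizes $f_D$ on $K_S$. Then $L^{01}_D(r_{\rm out}(w))\le\beta$.*

*Proof.* Mix $D$ with a small multiple of the uniform distribution on $S$. Apply Lemma 7 and let the multiple tend to zero. ∎

## 6 Proofs of the upper bounds

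### 6.1 Merging problems that depend continuously on each other

We work with objectives of the form
$$G_D=f_D+\max_{z\in\operatorname{supp}D}\kappa_z.\tag{2}$$

**Lemma 9.** *For every task in $\mathbb R^r$ and every $\alpha>0$ there are continuous convex functions $f_z,\kappa_z$ on $[0,1]^r$, a number $\eta>0$ and a map $a:[0,1]^r\to W$ with the following property. If $D$ is realizable, $w$ is an $\eta$-minimizer of $G_D$, and $\|w'-w\|_\infty\le\eta$, then $a(w')$ is $\alpha$-optimal for $D$.*

*Proof.* Take the normal form, and change coordinates affinely so that all $K_z\subseteq[0,1]^r$. Choose $\rho'>0$ such that no $f_z$ varies by more than $\alpha/8$ over distance $\rho'$ in the cube.

By compactness, applied to each subfamily of the polytopes, there is $\rho>0$ such that the polytopes within distance $\rho$ of any point $w$ have a common point within distance $\rho'$ of $w$. Let $a(w)$ be such a point, or any point of $W$ if no polytope is that close. Put $\kappa_z=M\operatorname{dist}(\cdot,K_z)$, and $\kappa_z=0$ if $K_z$ is empty.

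Let $S=\operatorname{supp}D$. An $\frac\alpha8$-minimizer $w'$ of $G_D$ satisfies $G_D(w')\le\min_{K_S}f_D+\alpha/8$. For large $M$, this forces $w'$ to be within $\rho$ of every $K_z$, $z\in S$. Then $a(w')$ is an $\frac\alpha4$-minimizer of $f_D$ on $K_S$, so it is $\alpha$-optimal. Finally, by uniform continuity, the point $w'$ in the statement is an $\frac\alpha8$-minimizer once $\eta$ is small. ∎

**Lemma 10.** *Let $B_1,\dots,B_N$ be boxes. Let $f^i_z,\kappa^i_z$ be continuous functions on $B_1\times\dots\times B_i$ that are convex in the last argument, and define $G^i_D$ by (2). For every $\eta>0$ there are $\alpha>0$ and a task on $B_1\times\dots\times B_N\times\mathbb R^N$ with the following property. For every $D$, every $\alpha$-optimal point $(w,v)$ and every $i$, the block $w_i$ is an $\eta$-minimizer of $G^i_D(w_1,\dots,w_{i-1},\cdot)$.*

*Proof.* We first reduce to jointly convex functions. At the price of halving $\eta$, each given function $g(u,w_i)$ may be replaced by a sufficiently close uniform approximation. Take its Bernstein polynomial in $u$, and replace the finitely many coefficients $g(u_0,\cdot)$ by smooth strongly convex approximations. The result is smooth, and its Hessian in $w_i$ is positive definite.

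By the Schur complement criterion and compactness, adding $M\|u\|^2$ makes it jointly convex for large $M$. Using the same $M$ for all $z$ does not change which $w_i$ are near-minimizers. After adding constants, we may therefore assume that all functions are jointly convex and nonnegative, and that $G^i_D\le A$ for some $A$.

Define
$$\ell_z(w,v)=\sum_i\varepsilon^i\big(f^i_z(w)+v_i\big)\quad\text{if }v_i\ge\kappa^i_z(w)\text{ for all }i,$$
and $\ell_z(w,v)=\infty$ otherwise. These losses are convex, and $\min_vL_D(w,v)=\sum_i\varepsilon^iG^i_D(w)$. If $w_i$ is not an $\eta$-minimizer, replacing it by a minimizer lowers this sum by more than $\varepsilon^i\big(\eta-\frac{A\varepsilon}{1-\varepsilon}\big)$. For small $\varepsilon$, this exceeds $\alpha:=\varepsilon^N\eta/2$. ∎

### 6.2 Rounding

A *decision list* is a sequence of distinct examples, each carrying a bit, together with a default bit. Its value on $S\subseteq Z$ is the bit of the first listed example that belongs to $S$, or the default if there is none. We evaluate lists only on sets that do not contain both labels of a point.

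**Lemma 11.** *There are decision lists $\Lambda_0\equiv0,\Lambda_1,\dots,\Lambda_M\equiv1$ and hypotheses $h_1,\dots,h_M$ such that $h_i$ is consistent with $S$ whenever $\Lambda_{i-1}(S)\ne\Lambda_i(S)$.*

*Proof.* We use induction on $|X|$. For $X=\emptyset$, take the two constant lists. To add a point $x$, run through the old sequence three times, putting a prefix before each list:

1. forwards, with the prefix $(x,-1)\mapsto0$;
2. backwards, with the prefix $(x,-1)\mapsto0,\ (x,+1)\mapsto1$;
3. forwards, with the prefix $(x,+1)\mapsto1$.

The first and last lists of the runs take the following values.

| | $(x,+1)\in S$ | $x$ absent | $(x,-1)\in S$ |
|---|---|---|---|
| start of run 1 | 0 | 0 | 0 |
| end of run 1, start of run 2 | 1 | 1 | 0 |
| end of run 2, start of run 3 | 1 | 0 | 0 |
| end of run 3 | 1 | 1 | 1 |

So no value changes between runs. If the value on $S$ changes inside a run, then $S$ avoids the prefix, and the corresponding old hypothesis is consistent with $S$ away from $x$. Extend that hypothesis by $h(x)=+1$ in runs 1 and 2, and by $h(x)=-1$ in run 3. ∎

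**Lemma 12.** *For every integer $g\ge1$ there are continuous functions $\varphi^0_z,\varphi^1_z:[0,1]\to[0,|Z|]$, pairwise disjoint closed sets $E_0,\dots,E_g\subseteq[0,1]\times\mathbb R^2$, and hypotheses $h_w$, $w\in[0,1]$, with the following property. Let $S$ be nonempty and realizable, and suppose that*
$$\big|v^e-\max_{z\in S}\varphi^e_z(w)\big|\le\tfrac14\qquad(e=0,1).\tag{3}$$
*If $(w,v^0,v^1)\in E_b$, then $|w-b/g|\le2/g$. If the triple lies in no $E_b$, then $h_w$ is consistent with $S$.*

*Proof.* For $0\le b<g$ and $0\le i<M$ put $R_{bM+i}=b+\Lambda_i$, and put $R_{gM}\equiv g$. Give the examples of a list decreasing positive priorities, and give unlisted examples priority $0$. In this way we can write
$$R_j(S)=r_j\big(\max_{z\in S}\pi_j(z)\big),\qquad\pi_j:Z\to\{0,\dots,|Z|\}.$$

Call $j$ *live* at $w$ if $|gMw-j|<3/4$. At every $w$, either one index or two consecutive indices are live. The intervals belonging to indices of equal parity have disjoint closures. We can therefore choose continuous $\varphi_z^e$ with $\varphi^e_z(w)=\pi_j(z)$ whenever $j$ is live and $j\equiv e\pmod 2$.

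Let $E_b$ consist of the triples such that, for every live $j$, the number $v^{j\bmod2}$ is at distance at most $1/4$ from $r_j^{-1}(b)$. These sets are closed because being live is an open condition. They are disjoint because some index is always live.

Under (3), the triple lies in $E_b$ exactly when $R_j(S)=b$ for all live $j$. In that case $|gw-b|\le2$. If it lies in no $E_b$, then two indices $j-1,j$ are live and $R_{j-1}(S)\ne R_j(S)$. Let $h_w$ be the hypothesis that Lemma 11 attaches to this step. ∎

### 6.3 Proofs of Theorems 1, 2(i) and 3(i)

**Theorem 1 (restated).** *An adaptive $\beta$-reduction of total dimension $d$ gives $\mathsf{SCO}^\infty_\beta(C)\le6d$.*

*Proof.* We build the blocks of Lemma 10 round by round, omitting rounds of dimension zero. Round $i$ has a main block $w^i\in[0,1]^{d_i}$ and a grid of mesh $1/g_i$.

Each coordinate $w$ of $w^i$ gets two further blocks $v^0,v^1\in[0,|Z|]$, placed after $w^i$. For these we take $f_z=0$ and
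$$\kappa_z=v^e+2\big(\varphi^e_z(w)-v^e\big)_+,$$
where $\varphi^e_z$ comes from Lemma 12 with $g=g_i$. If $m=\max_{z\in S}\varphi^e_z(w)$, then the objective of this block is $m+|v^e-m|$. So its $\frac14$-minimizers satisfy (3).

A *history* $b$ is a choice of one grid point in each of the rounds before $i$. Inductively, $b$ determines a sequence of answers, and hence a task and a tolerance for round $i$. Let $f^b_z,\kappa^b_z,\eta^b,a^b$ be given by Lemma 9 for that task. There are finitely many histories, so we can choose $g_i$ with $2/g_i\le\min_b\eta^b$. The answer associated with a grid point $w'$ of round $i$ is $a^b(w')$.

Let $E^b$ be the set of values $u$ of the earlier blocks in which every triple $(w,v^0,v^1)$ lies in the set of Lemma 12 that $b$ prescribes. The sets $E^b$ are closed and pairwise disjoint. Choose continuous functions $\theta_b\ge0$ that equal $1$ on $E^b$ and $0$ on the other sets. Give the main block the functions
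$$f_z(u,w^i)=\sum_b\theta_b(u)f^b_z(w^i),\qquad\kappa_z(u,w^i)=\sum_b\theta_b(u)\kappa^b_z(w^i).$$
Apply Lemma 10 with $\eta$ smaller than $1/4$ and smaller than every $\eta^b$. The resulting task has dimension $\sum_i(d_i+1+4d_i)\le6d$.

Let $D$ be realizable and take an $\alpha$-optimal point. All its triples satisfy (3). If some triple lies in none of the sets of Lemma 12, output the corresponding $h_w$, which has error zero. Otherwise the triples specify a grid point in every round. By induction and Lemma 9, the associated answers are valid answers for the adaptive reduction on $D$. Output the hypothesis that it returns. ∎

**Theorem 2(i) (restated).** *If $|X|=n$, then $\mathsf{SCO}^\infty_{1/2-1/(8n)}(C)\le6\lceil\log_2n\rceil+12$.*

*Proof.* Use statistical queries of tolerance $\tau=1/(8n)$. Starting from $X$, split the current set in half, query the difference between the two masses, and keep the half that appears heavier. A set of mass $m$ is replaced by one of mass at least $(m-\tau)/2$. After at most $\lceil\log_2n\rceil$ queries we reach a point $x_0$ of mass at least $\frac1{2n}-\tau>\tau$.

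Query $y\,1[x=x_0]$ and $y\,1[x\ne x_0]$. Predict the sign of the first answer at $x_0$, and the sign of the second answer elsewhere. The prediction at $x_0$ is correct, so $\mathbb E_D[yh(x)]\ge\frac1{2n}-2\tau=\frac1{4n}$. Now apply Theorem 1. ∎

Gaining an advantage from one heavy point is also the idea of [BHKR26, Proposition 2.2], where approximate sign-rank drops to $2$ at error $\frac12-\frac1{2n}$. There the point may be chosen with knowledge of $D$. Here a convex problem has to find it, and Theorem 2(ii) shows that constant dimension does not suffice.

**Theorem 3(i) (restated).** *A linear program in $L=\mathsf{Ldim}(C)$ variables gives an $(\alpha,0)$-reduction for $C$.*

*Proof.* Identify $Z$ with $\{1,\dots,N\}$, and fix an online learner with mistake bound $L$. For a sequence $a$ over $\{0,\dots,N\}$, let $h_a$ be its hypothesis after reading the nonzero entries. Put $\varphi_z(a)=z$ if $h_a$ errs on $z$, and $\varphi_z(a)=0$ otherwise.

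For realizable $S$, define $a(S)=(a_1,\dots,a_L)$ by $a_i=\max_{z\in S}\varphi_z(a_{<i})$. Either some $a_i$ is $0$, or the learner has made $L$ mistakes. In both cases $h_{a(S)}$ is consistent with $S$.

Encode a sequence $a$ injectively by the integer vector $u(a)$ with $u_i=a_i+N\|u_{<i}\|^2$. For $v\in\mathbb R^{i-1}$ put
$$\kappa^i_z(v)=\max_{a\in\{0,\dots,N\}^{i-1}}\Big[\varphi_z(a)+N\|v\|^2-N\|v-u(a)\|^2\Big].$$
Each bracket is affine in $v$. Distinct codes are at distance at least $1$, so $\kappa^i_z(u(a))=\varphi_z(a)+N\|u(a)\|^2$.

Let $W\subseteq\mathbb R_{\ge0}^L$ be a box containing all codes of length $L$, and let
$$K_z=\{w\in W:\ w_i\ge\kappa^i_z(w_{<i})\text{ for all }i\}.$$
By induction on the coordinates, $u(a(S))$ is the lexicographically least point of $K_S$. For small $\varepsilon$ it is therefore the unique minimizer of $\sum_i\varepsilon^iw_i$, simultaneously for the finitely many polytopes $K_S$. Use this function as the loss on each $K_z$. For small $\alpha$, rounding an $\alpha$-optimal point to the integer lattice recovers $u(a(S))$, and we output $h_{a(S)}$. ∎

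## 7 Proofs of the lower bounds for weak reductions

### 7.1 Depth in pseudorandom subfamilies

A point $p$ has *depth at least $\delta$* in a finite family $(u_i)_{i\in I}$ in $\mathbb R^r$ if $p\in\operatorname{conv}\{u_i:i\notin E\}$ whenever $|E|<\delta|I|$. By the centerpoint theorem [Mat02], some point has depth at least $1/(r+1)$.

A biregular bipartite graph on $(I,J)$ is *$\sigma$-mixing* if every $\psi:I\to\mathbb R$ satisfies
$$\mathbb E_j\big(\mathbb E_{i\sim j}\psi(i)-\mathbb E\psi\big)^2\le\sigma^2\,\mathbb E\psi^2,$$
where all averages are uniform. By taking adjoints, this condition is symmetric in $I$ and $J$.

**Lemma 13.** *Suppose that $p$ has depth at least $\delta>0$ in $(u_i)_{i\in I}\subseteq\mathbb R^r$, and that the graph is $\sigma$-mixing. For all but a fraction $40(r+1)^3\sigma^2/\delta$ of the vertices $j$, the point $p$ has depth at least $\delta/(16(r+1)^2)$ in $(u_i)_{i\sim j}$.*

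*Proof.* Assume $p=0$. Repeated use of Carathéodory's theorem gives disjoint sets $T_1,\dots,T_N\subseteq I$ with $N\ge\delta|I|/(r+1)$, and weights $\lambda_i>0$ with $\sum_{i\in T_a}\lambda_iu_i=0$ for each $a$. Put
$$M_a=\sum_{i\in T_a}\lambda_i^2(1,u_i)(1,u_i)^\top,\qquad\tau=2(r+1)/N.$$

For $\varepsilon>0$, let $M=\varepsilon\,\mathrm{Id}+\sum_a\omega_aM_a$, and maximize $\tau\sum_a\log\omega_a-\log\det M$ over $\omega\in(0,1]^N$. The maximum exists. At the maximum, $\omega_a\operatorname{tr}(M^{-1}M_a)\le\tau$, with equality if $\omega_a<1$. The left sides sum to at most $r+1$, so some $\omega_a$ equals $1$. Letting $\varepsilon\to0$ along a subsequence gives $\omega\neq0$ with
$$\omega_aM_a\preceq\tau\sum_b\omega_bM_b\quad\text{for all }a.$$

Put $\rho_i=\sqrt{\omega_a}\,\lambda_i$ for $i\in T_a$, and $\rho_i=0$ elsewhere. Then $\rho\ne0$ and $\sum_i\rho_iu_i=0$. Let $V$ be the space of functions $i\mapsto\rho_i\phi(u_i)$ with $\phi$ affine. By the last display, every $\psi\in V$ satisfies
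$$\max_i\psi(i)^2\le B\,\mathbb E\psi^2,\qquad B=2(r+1)^2/\delta.$$

Let $e(i)$ be the vector of values at $i$ of an orthonormal basis of $V$. Then $\|e(i)\|^2\le B$ and $\mathbb E\|e\|^2\le r+1$. Apply mixing to the entries of $e$ and of $ee^\top$, and then apply Markov's inequality. Outside a fraction $20B(r+1)\sigma^2$ of the vertices $j$, we obtain
$$\|\mathbb E_{i\sim j}e-\mathbb Ee\|\le\frac1{4\sqrt B},\qquad\|\mathbb E_{i\sim j}ee^\top-\mathrm{Id}\|_F\le\frac12.$$

Fix such a $j$, and suppose that $0\notin\operatorname{conv}\{u_i:i\sim j,\ i\notin E\}$. Choose an affine $\phi$ that is nonnegative on these points and has $\phi(0)<0$. The corresponding $\psi\in V$ has $\mathbb E\psi=\phi(0)\,\mathbb E\rho<0$. Normalize it so that $\mathbb E\psi^2=1$. Then
$$\mathbb E_{i\sim j}\psi\le\frac1{4\sqrt B},\qquad\mathbb E_{i\sim j}|\psi|\ge\frac{\mathbb E_{i\sim j}\psi^2}{\sqrt B}\ge\frac1{2\sqrt B}.$$
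The negative part of $\psi$ thus has mean at least $1/(8\sqrt B)$ over the neighbors of $j$. So $\psi<0$ on at least a fraction $1/(8B)$ of them, and all of these lie in $E$. ∎

### 7.2 A hard class

Let $q$ be an odd prime, let $X=\mathbb F_q^m\times\mathbb F_q^k$, and let $\mathcal A$ be the set of affine functions $\mathbb F_q^m\to\mathbb F_q$. For $\lambda\in\mathcal A^k$, define $c_\lambda(s,t)=+1$ if the sequence
$$t_1-\lambda_1(s),\ \dots,\ t_k-\lambda_k(s)$$
has a nonzero entry and its first nonzero entry is $1$. Otherwise define $c_\lambda(s,t)=-1$. Let $C_{q,m,k}=\{c_\lambda:\lambda\in\mathcal A^k\}$.

**Proposition 14.** *If $k\ge3$ and $Q:=q^m\ge k^{20k}$, then $\mathsf{SCO}^\infty(C_{q,m,k})\ge k-1$.*

*Proof.* Suppose there is a reduction with $\beta<1/2$ in dimension $d=k-2$, and take its normal form. For $x\in X$ write
$$f_x=\tfrac12(f_{x,+1}+f_{x,-1}),\qquad K_x=K_{x,+1}\cap K_{x,-1}.$$
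Set $K_\emptyset=\operatorname{conv}\bigcup_zK_z$.

Once $\lambda_1,\dots,\lambda_j$ have been chosen, let $Y_j$ be the set of points with $t_i=\lambda_i(s)$ for all $i\le j$. The labels outside $Y_j$ are then determined. For fixed $e\in\mathbb F_q$, join $(s,t)\in Y_{j-1}$ to $\lambda\in\mathcal A$ when $t_j=\lambda(s)+e$. The $Q$ values of a random affine function are uniform and pairwise independent. So this graph is $Q^{-1/2}$-mixing.

**Step 1: a sequence of candidate minimizers.** For $j=1,\dots,k-1$ we will choose $\lambda_j\in\mathcal A$ and $p_j,g_j\in\mathbb R^d$. Given these choices, let
$$U_j=\{x\in Y_j:\ p_1,\dots,p_j\in K_x\}.$$
Let $A_j$ consist of the points of $U_{j-1}\setminus Y_j$ with their determined labels, and put $K^j=K_{A_1\cup\dots\cup A_j}$. Set $\eta=160k^4/Q$, $b_0=0$ and $b_j=4(b_{j-1}+k\eta)$. We maintain three properties:

- **(a)** $p_j\in K^{j-1}$, and $\langle g_j,w-p_j\rangle\ge0$ for all $w\in K^j$.
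- **(b)** $(g_1,\dots,g_j)$ has depth at least $k^{-9j}$ in $\big(\nabla f_x(p_1),\dots,\nabla f_x(p_j)\big)_{x\in Y_j}$.
- **(c)** $|Y_j\setminus U_j|\le b_j|Y_j|$.

For $j=0$, properties (b) and (c) are trivial. Consider round $j$, and write $Y=Y_{j-1}$.

Call $w\in K^{j-1}$ *central* if $w\notin K_x$ for at most $\eta|Y|$ points $x\in U_{j-1}$. The central points form a finite union of polytopes. Let $R$ be their convex hull. By Carathéodory's theorem, each point of $R$ lies outside $K_x$ for at most $k\eta|Y|$ points $x\in U_{j-1}$.

Write $K(\lambda)$ for the set $K^j$ that results from the choice $\lambda_j=\lambda$. It is nonempty by realizability.

*Claim. The set $R$ is nonempty. For every $g\in\mathbb R^d$, more than half of all $\lambda\in\mathcal A$ satisfy $\min_{K(\lambda)}\langle g,\cdot\rangle\ge\min_R\langle g,\cdot\rangle$.*

To prove this, choose any points $w_\lambda\in K(\lambda)$. Let $\bar w\in K^{j-1}$ be a centerpoint of a subfamily containing at least half of them. It has depth at least $1/(2k)$ in the whole family. Apply Lemma 13 to the graphs with $e=1$ and $e=-1$. For all but $\eta|Y|$ points $x=(s,t)\in Y$, and for both $y=\pm1$, we get
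$$\bar w\in\operatorname{conv}\{w_\lambda:\ t_j=\lambda(s)+y\}.$$
Each such $\lambda$ gives $x$ the label $y$. So if $x\in U_{j-1}$, the right side is contained in $K_{x,y}$. Hence $\bar w$ is central, and $R\neq\emptyset$.

If the inequality failed for half of the $\lambda$, we could choose their points with $\langle g,w_\lambda\rangle<\min_R\langle g,\cdot\rangle$. Their centerpoint would satisfy the same strict inequality and lie in $R$, which is impossible. This proves the claim.

Next we choose $p_j$ and $g_j$. Let $\delta=k^{-9(j-1)}$. For $E\subseteq Y$, let $\Delta_E$ be the set of distributions $\mu$ on $Y\setminus E$ with $\mathbb E_\mu\nabla f_x(p_i)=g_i$ for all $i<j$. Define
$$\Gamma(w)=\bigcap_{|E|<\delta|Y|/k}\big\{\mathbb E_\mu\nabla f_x(w):\ \mu\in\Delta_E\big\}.$$
By (b), any $d+1$ of these compact convex sets intersect. So $\Gamma(w)\ne\emptyset$ by Helly's theorem. The graph of $\Gamma$ is closed. Apply Kakutani's theorem to the correspondence
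$$(w,g)\mapsto\operatorname*{argmin}_R\langle g,\cdot\rangle\times\Gamma(w)$$
on the product of $R$ with a large ball. We obtain $p_j\in R$ and $g_j\in\Gamma(p_j)$ such that $p_j$ minimizes $\langle g_j,\cdot\rangle$ on $R$. By the definition of $\Gamma$, the vector $(g_1,\dots,g_j)$ has depth at least $\delta/k$ in the family of gradients indexed by $Y$.

Now choose $\lambda_j$ uniformly at random. By the claim, (a) holds with probability greater than $1/2$. Lemma 13 with $e=0$ and $r+1\le k^2$ gives depth $\delta/(16k^5)\ge k^{-9j}$ in $Y_j$, except with probability $40k^7/(\delta Q)<1/4$. This is (b). By Markov's inequality, (c) fails with probability at most $1/4$. So some choice satisfies all three properties.

At the end of the construction,
$$b_{k-1}\le4^kk\eta<\tfrac14k^{-9k}.\tag{4}$$

**Step 2: some $j$ has $p_j\in K^j$.** By (b), (c) and (4), there is a distribution $\mu$ on $U_{k-1}$ such that $F=\mathbb E_\mu f_x$ satisfies $\nabla F(p_j)=g_j$ for all $j$.

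Suppose that $p_j\notin K^j$ for every $j$. By (a) and strict convexity, every $p_j$ lies in the convex set
$$O=\{w:\ F(w)<\min\nolimits_{K^{k-1}}F\}.$$
Moreover, $p_j\in K_{A_i}$ for all $i\ne j$. For $i<j$ this is (a), and for $i>j$ it follows from the definition of $U_{i-1}$.

Consider the $d+2$ convex sets $O,K_{A_1},\dots,K_{A_{d+1}}$. If we omit $K_{A_j}$, the others contain $p_j$. If we omit $O$, the others contain $K^{k-1}\neq\emptyset$. The whole family has empty intersection, which contradicts Helly's theorem.

**Step 3: a distribution on which the reduction fails.** Fix $j$ with $p_j\in K^j$, and let $h=r_{\rm out}(p_j)$. Consider the vectors
$$\big(\nabla f_{x,y}(p_j),\ 1[h(x)\ne y]\big)\in\mathbb R^{d+1},\qquad(x,y)\in Y_{k-1}\times\{\pm1\}.$$
The two vectors belonging to $x$ average to $(\nabla f_x(p_j),\frac12)$. So by (b), the point $(g_j,\frac12)$ has depth at least $\frac12k^{-9(k-1)}$ in this family.

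Join $((s,t),y)$ to $\lambda\in\mathcal A$ when $t_k=\lambda(s)+y$. This graph is again $Q^{-1/2}$-mixing, by averaging over $y$. By Lemma 13, Markov's inequality and (4), some $\lambda_k$ has both of the following properties:

- the point $(g_j,\frac12)$ has depth at least $k^{-9k}$ among the neighbors of $\lambda_k$;
- less than a fraction $k^{-9k}$ of these neighbors have $x\notin U_{k-1}$.

Hence there is a distribution $D$ on neighbors with $x\in U_{k-1}$ such that $\nabla f_D(p_j)=g_j$ and $L^{01}_D(h)=\frac12$.

The set $S=A_1\cup\dots\cup A_j\cup\operatorname{supp}D$ is realized by $c_{(\lambda_1,\dots,\lambda_k)}$, and $p_j\in K_S\subseteq K^j$. By (a), the point $p_j$ minimizes $f_D$ on $K_S$. Corollary 8 gives $\frac12\le\beta$, a contradiction. ∎

**Lemma 15.** *For $k\ge2$ we have $\mathsf{VC}(C_{q,1,k})<80$.*

*Proof.* Fix $N$ points and a concept $c_\lambda$. The *height* of $(s,t)$ is the number of initial zeros of $t-\lambda(s)$. Let $x_1$ have the largest height, $j_1$. Let $x_2$ have the largest height, $j_2$, among the points whose $s$-coordinate differs from that of $x_1$. Let $\lambda^0:\mathbb F_q\to\mathbb F_q^k$ be the affine map whose graph contains both points. If there is no $x_2$, take $\lambda^0$ constant and $j_2=0$.

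Then $\lambda$ and $\lambda^0$ agree in the first $j_2$ coordinates. At the $s$-coordinate of $x_1$ they agree in the first $j_1$ coordinates. Hence replacing $\lambda_i$ by $\lambda^0_i$ for all $i\notin\{j_1+1,j_2+1\}$ changes none of the $N$ labels. So every labeling arises from one of at most $N^2$ maps $\lambda^0$ by modifying two coordinates.

Fix $\lambda^0$ and read the coordinates in order. Consider a stretch of unmodified coordinates followed by a modified coordinate $i$. For each point whose label is undecided at the start of the stretch, mark the next coordinate at which it deviates from $\lambda^0$.

There are at most $2N+1$ positions of $i$ relative to the marks. The position determines the labels that are decided before $i$. It also determines the planar points $(s,t_i-\lambda^0_i(s))$ of the undecided points: either $i$ is a known mark, or all their second coordinates vanish. The outcome at $i$ is then determined by the intersections of two lines with these planar points. Each intersection has at most $N^2+1$ possibilities.

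The number of labelings is therefore at most $N^2(2N+1)^2(N^2+1)^4$. For $N=80$, this is less than $2^{78}$. ∎

**Proof of Theorem 2(ii).** Take $q=3$ and $m=\lceil20k\log_3k\rceil$. The domain of $C_{3,m,k}$ has at most $k^{22k}$ points. If $C$ shatters that many points, then any reduction for $C$ restricts to a reduction for $C_{3,m,k}$. By Proposition 14, $\mathsf{SCO}^\infty(C)\ge k-1$. Now take the largest $k$ with $k^{22k}\le n$. ∎

**Proof of Theorem 4.** Take $m=1$ and a prime $q\in[k^{20k},2k^{20k}]$. The domain has size $n=q^{k+1}$, so $\log n=\Theta(k^2\log k)$. Apply Proposition 14 and Lemma 15. ∎

## 8 Proof of the lower bound at fixed accuracy

**Lemma 16.** *Let $N\ge3d+1$ and $0<\gamma\le1$. Consider at most $2N$ smooth strongly convex functions $f_z$ on $\mathbb R^d$. Let $\mathcal F$ be a collection of $N$-element subfamilies $c$, each having gradients that span $\mathbb R^d$ at every point. Let $M_c$ be the set of minimizers of the sums $\sum_{z\in c}\mu_zf_z$ with $\mu\in[1,1+\gamma]^c$. Then some point lies in $M_c$ for at least a fraction $(\gamma/N)^{O(d)}$ of the $c\in\mathcal F$.*

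*Proof.* Write $H_\mu=\sum_z\mu_z\nabla^2f_z$, and write $H_T$ for this sum with unit weights on $T$. For $|J|=d$, put $V_J=|\det(\nabla f_z)_{z\in J}|$.

Fix the weights outside $J$. Where $V_J\ne0$, the equation $\sum_z\mu_z\nabla f_z(w)=0$ determines $\mu_J$ as a function of $w$, with Jacobian $\det H_\mu/V_J$. Now push Lebesgue measure on a box of positive weights forward by the map that sends weights to their minimizer. On $\{V_J\ne0\}$, the image has density
$$\int1\big[\mu_J(w)\text{ lies in the box}\big]\,\frac{\det H_\mu(w)}{V_J(w)}\,d\mu_{\text{outside }J}.\tag{5}$$

For uniform $\mu\in[1,1+\gamma]^c$, the minimizer therefore has a probability density $p_c$ supported on $M_c$. It satisfies $p_c\le(2/\gamma)^d\det H_c/V_J$ for every $J\subseteq c$.

For each set $T$ of $3d+1$ functions, let $\nu_T$ be the image of Lebesgue measure on $(0,3N]^T$. The measure $\nu=\sum_T\nu_T$ has total mass $N^{O(d)}$. It suffices to prove $\nu(M_c)\ge(\gamma/N)^{O(d)}$ for each $c$, since the lemma then follows by averaging.

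Fix $w\in M_c$ and weights $\mu$ that witness it. Choose $J\subseteq c$ to maximize $V_J(w)$. By the Cauchy–Binet formula, some $d$-element set $T_1\subseteq c$ has $\det H_{T_1}(w)\ge N^{-d}\det H_c(w)$.

Keep the weights on $J\cup T_1$. By Carathéodory's theorem, the other weights can be moved onto at most $d+1$ functions without changing their total or the gradient at $w$. Extend the resulting support to a set $T\subseteq c$ of size $3d+1$.

Increase each weight on $T\setminus J$ by an arbitrary amount in $(0,\frac1{6d})$. By Cramer's rule and the choice of $J$, the gradient at $w$ can be returned to zero by changing each weight on $J$ by at most $1/2$. All weights now lie in $(0,3N]$, and those on $T_1$ are at least $1/2$. By (5), the density of $\nu_T$ at $w$ is at least
$$(6d)^{-2d-1}(2N)^{-d}\,\frac{\det H_c(w)}{V_J(w)}\ \ge\ (\gamma/N)^{O(d)}\,p_c(w).$$
Integrating over $M_c$ completes the proof. ∎

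**Theorem 3(ii) (restated).** *If $\mathsf{VC}(C)=n\ge2$, then $d=\mathsf{SCO}^\infty_{1/2-\gamma}(C)$ is $\Omega(\gamma^2n/\log n)$.*

*Proof.* Restrict the reduction to $n$ shattered points and take its normal form. Clearly $d\ge1$, so we may assume $\gamma\ge1/n$. We may also assume $d\le n/2$.

For $t>0$, add to each $f_z$ a smooth convex function that is within $1/t$ of $t\operatorname{dist}(\cdot,K_z)$. To a labeling $c\in\{\pm1\}^n$, associate its $n$ penalized functions together with $\|w-a_i\|^2/t$, $i=0,\dots,d$. Here the $a_i$ are fixed affinely independent points, which ensures the spanning condition.

Lemma 16 gives a point $w_t$ that lies in $M_c$ for a fraction $n^{-O(d)}$ of the labelings. For each of these labelings, with its weights $\mu$, and for every $v\in K_c$,
$$\sum_{z\in c}\mu_z\big(f_z(w_t)+t\operatorname{dist}(w_t,K_z)\big)\le\sum_{z\in c}\mu_zf_z(v)+O(1/t).$$
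In particular, the points $w_t$ stay bounded as $t\to\infty$. Pass to a subsequence along which the set of labelings is constant and the points and weights converge. For each of these labelings, the limit point $w$ lies in $K_c$ and minimizes $\sum_{z\in c}\mu_zf_z$ there, for some $\mu\in[1,1+\gamma]^n$.

By Corollary 8, $r_{\rm out}(w)$ differs from each of these labelings in at most $(\frac12-\gamma)(1+\gamma)n\le(\frac12-\frac\gamma2)n$ places. Hoeffding's inequality gives $n^{-O(d)}\le e^{-\gamma^2n/2}$, as required. ∎
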